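\documentclass[11pt,draftcls,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\MSE}{\mathrm{MSE}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Random Sampling of Stationary Gaussian Fields:
Uniform Deployment Maximizes Information
but Need Not Minimize the Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coverage holes and packet losses make the samples of a sensor network
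unevenly distributed. We ask whether, for a given number of independently
placed samples, an uneven density is always a disadvantage. The field is
Gaussian, stationary and bandlimited on the $d$-dimensional torus, and the
noise is white and Gaussian. We prove that the expected log-determinant of
the identity plus a sum of i.i.d.\ bounded positive rank-one matrices is
concave in their common law. Hence the uniform density maximizes the mutual
information for every spectrum, network size and signal-to-noise ratio (SNR).
In the large-system limit it also minimizes the mean square error if the SNR
is at most $2$~dB, or if the spectrum is bounded away from zero on the band
and the network is dense enough. In general it does not. In every dimension
and at every sub-Nyquist rate, there are spectra arbitrarily close to flat
for which, at high SNR, leaving part of the region empty lowers the error.
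In one dimension, for suitable multiband spectra and sampling rates and at
high SNR, a density arbitrarily close to uniform lowers the error by an
arbitrarily large factor.
\end{abstract}

\section{Introduction}

A wireless sensor network measures a physical field at scattered points and
sends the readings to a sink, which estimates the field everywhere. When the
nodes are dropped at random, the designer controls only their density. The
density of the samples that reach the sink is further shaped by inaccessible
terrain, fading and collisions.

Nordio and Chiasserini~\cite{NC} quantified these effects for a bandlimited
field with a flat spectrum. They expressed the asymptotic mean square error
(MSE) under a general density as an average of errors under uniform sampling.
In the scenarios that they evaluated, uneven densities did worse than the
uniform one, and they concluded that coverage holes should be kept very
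small. This raises a basic design question: if the statistics of the field
are the same everywhere, is the uniform density the best one? Symmetry alone
does not decide it. Nor does the formula in~\cite{NC}, since the error under
uniform sampling has no known closed form.

We show that, for stationary bandlimited Gaussian fields and independently
placed sensors, the answer depends on the performance metric.

\begin{enumerate}
\item For mutual information the answer is always yes. The information is a
concave function of the deployment law, at every finite size and with any
profile of independent losses (Theorem~\ref{th:concave}).
\item For the asymptotic MSE the answer is yes when the signal-to-noise ratio
(SNR) is at most $(1+\sqrt5)/2$. It is also yes at every SNR in sufficiently
dense networks, if the spectrum is bounded away from zero
(Theorem~\ref{th:uniform}).
\item For the asymptotic MSE the general answer is no. Below the Nyquist rate
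and at high SNR, a slight attenuation of suitable harmonics makes a coverage
hole preferable to uniform coverage, in every dimension
(Theorem~\ref{th:hole}). In one dimension, the advantage of a non-uniform
density is unbounded over multiband spectra (Theorem~\ref{th:gain}).
\end{enumerate}

We do not settle every case. In particular, for an exactly flat spectrum,
outside the two regimes in item~2, we do not know whether the uniform density
minimizes the MSE among all densities. Remark~\ref{rem:flat} gives two weaker
statements for that case.

Section~\ref{sec:related} discusses earlier work, and
Section~\ref{sec:model} sets up the model. Section~\ref{sec:prelim} collects
definitions and tools. The main results are stated in
Section~\ref{sec:main} and applied to lossy networks in
Section~\ref{sec:losses}. Section~\ref{sec:concl} concludes, and the proofs
are in the appendices.

\section{Related Work}\label{sec:related}

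The moments of random Vandermonde matrices were computed in~\cite{NCV07,NCV08}
for uniform phases, in~\cite{RD} for general densities with $d=1$, and
in~\cite{NC} for general densities and any $d$. By Jensen's inequality, these
formulas show that uniform phases minimize each moment. This orders neither
the MSE nor the information, whose expansions in the moments have alternating
signs. Small eigenvalues under uniform sampling were examined
in~\cite{NCV07,TW} and recently in~\cite{XS}. For $d=1$, Tucci and
Whiting~\cite{TW} gave numerical evidence that the limiting law of the square
matrix has no atom at zero; see also~\cite{SU} on the completeness of random
exponentials. We need this fact in all dimensions and include a proof.

In classical design theory~\cite{KW}, the sampling matrix is replaced by its
mean. The information is then concave in the design and the MSE is convex, so
a symmetric design is optimal for both. Here the expectation is taken after
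the nonlinear operation, and the two criteria behave differently. The
log-determinant is also known to be submodular, which is widely used for
sensor placement~\cite{KSG}. Submodularity gives concavity when sensors are
only added~\cite{CCPV}, but not when they are moved from one place to another.

Our proof of concavity expands a logarithm into positive semidefinite kernels.
This device is familiar from the interpolation method for diluted spin
glasses~\cite{FL,PT}. A related concavity property of mutual information
fails for non-Gaussian channels~\cite{KM}.

In machine learning, the MSE as a function of the number of samples is the
learning curve of Gaussian process regression~\cite{SH,VL}. Our results give
conditions for its convexity. They also show that it can be non-convex for a
correctly specified stationary prior with uniform inputs. We are not aware of
earlier proofs of the theorems in Section~\ref{sec:main}.

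\section{Network Model}\label{sec:model}

We use the model of~\cite{NC} with a general power spectrum. Regard
$\Hc=[-\frac12,\frac12)^d$ as a torus and put $N=n^d$. The field is
\[
 s(x)=v(x)^*a,\qquad v(x)_\ell=N^{-1/2}\ee^{-2\pi\ii\ell\cdot x},\qquad
 \ell\in\{0,\dots,n-1\}^d,
\]
where $^*$ denotes the conjugate transpose. The coefficients $a_\ell$ are
independent circular Gaussian variables with variances $S(\ell/n)$, and
$\Sigma$ is their covariance matrix. The \emph{spectrum}
$S:[0,1]^d\to[0,\infty)$ is Riemann integrable, with power $P=\int S>0$. It is
\emph{flat} if $S\equiv1$. A common shift of the frequencies has no effect, so
the band may be thought of as centered at zero.

The $m$ sampling points $x_q$ are i.i.d.\ with density $f$ and are known to the
sink. Each sample $s(x_q)$ is corrupted by independent circular Gaussian noise
of variance $1/\gamma$, so the asymptotic SNR is $\gamma P$. The sampling
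matrix is
\[
 T=\sum_{q=1}^m v(x_q)v(x_q)^*,
\]
which equals $(m/N)VV^*$ for the $d$-fold Vandermonde matrix $V$ of~\cite{NC}.
In the large-system limit, $n,m\to\infty$ and $N/m\to\beta\in(0,\infty)$, with
$f$, $S$ and $\gamma$ fixed. The Nyquist rate corresponds to $\beta=1$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and elementary facts}

The optimal estimator of $a$ is linear and has error covariance
\[
 C=\Sigma^{1/2}\bigl(I+\gamma\Sigma^{1/2}T\Sigma^{1/2}\bigr)^{-1}\Sigma^{1/2}.
\]
Traces are not normalized. Since $\int vv^*=I/N$, the MSE and the mutual
information per harmonic are
\[
 \MSE^{(n)}(f)=\frac1N\EE\tr C=\EE\int_\Hc v(x)^*Cv(x)\dd x,\qquad
 \Ic^{(n)}(f)=\frac1N\EE\log\det(I+\gamma\Sigma T).
\]
Their large-system limits are denoted by $\MSE_\infty(f)$ and $\Ic_\infty(f)$.

In the positive semidefinite order, $C$ increases with $\Sigma$ and decreases
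with $\gamma T$. An extra sensor is a rank-one update. It lowers $\tr C$ by at
most $\sup S$ and raises the log-determinant by at most $\log(1+\gamma\sup S)$.

Let $B\subset[0,1]^d$ be a finite union of boxes. For the spectrum $1_B$, we
keep only the harmonics with $\ell/n\in B$ and write the error covariance as
$G=(I+\gamma T)^{-1}$. Suppose that another spectrum $S$ vanishes off $B$ and
satisfies $0<S\le1$ on $B$. Then $C\succeq G-G(\Sigma^{-1}-I)G$ and
$G^2\preceq G$, so
\begin{equation}\label{eq:perturb}
 \tr C\ \ge\ \tr G-\sum_{\ell/n\in B}\Bigl(\frac1{S(\ell/n)}-1\Bigr)G_{\ell\ell}.
\end{equation}

\subsection{Previous results}

It is convenient to let the sensors form a Poisson process $\Pi$ of intensity
$N\rho$ on $\Hc$. Write $D_xF=F(\Pi\cup\{x\})-F(\Pi)$. For functionals that
grow at most linearly with the number of points, we have~\cite[Ch.~18--19]{LP}
\begin{gather}
 \partial_\rho\EE F=N\!\int\EE D_xF\dd x,\qquad
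 \partial^2_\rho\EE F=N^2\!\iint\EE D_xD_yF\dd x\dd y,\label{eq:deriv}\\
 \Var F\le N\rho\int\EE(D_xF)^2\dd x.\label{eq:poincare}
\end{gather}
We denote the MSE and the information in this model by
$\phi_S^{(n)}(\rho,\gamma)$ and $\Psi_S^{(n)}(\rho,\gamma)$. The subscript is
omitted for the flat spectrum.

For $S\equiv1$, the next proposition is the mixture formula of~\cite{NC}.
Appendix~\ref{app:mix} extends it to general spectra by the same moment method.

\begin{proposition}\label{pr:mix}
The limits $\phi_S=\lim_n\phi_S^{(n)}$ and $\Psi_S=\lim_n\Psi_S^{(n)}$ exist,
and
\begin{equation}\label{eq:mix}
 \MSE_\infty(f)=\int_\Hc\phi_S\bigl(f(x)/\beta,\gamma\bigr)\dd x,\qquad
 \Ic_\infty(f)=\int_\Hc\Psi_S\bigl(f(x)/\beta,\gamma\bigr)\dd x .
\end{equation}
The limits are unchanged if the harmonics fill a box with unequal sides that
all tend to infinity. If a sample at $x$ is delivered independently with
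probability $p_s(x)$, then $f$ is replaced by $p_sf$.
\end{proposition}

We call $\rho\mapsto\phi_S(\rho,\gamma)$ the \emph{learning curve}.
By~\eqref{eq:mix}, the uniform density minimizes $\MSE_\infty$ for every
$\beta$ if and only if this curve is convex.

\subsection{The error floor}

\begin{proposition}\label{pr:floor}
If $S=1_B$ for a finite union of boxes $B$, then
$\phi_S(\rho,\gamma)$ decreases to $(|B|-\rho)_+$ as $\gamma\to\infty$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:floor}.
\end{IEEEproof}

\section{Uniform versus non-uniform deployment}\label{sec:main}

Our first result does not depend on the Vandermonde structure.

\begin{theorem}\label{th:concave}
Let $y_1,\dots,y_m$ be i.i.d.\ vectors in $\mathbb C^N$ with a compactly
supported law $\mu$. For all $m$ and $N$, the map
\[
 \mu\ \longmapsto\ \EE\log\det\Bigl(I+\sum_{q=1}^m y_qy_q^*\Bigr)
\]
is concave.
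\end{theorem}

\begin{corollary}\label{co:uniform}
For all $d,n,m,\gamma$ and $S$, the uniform law maximizes $\Ic^{(n)}$ among all
probability laws on $\Hc$. If $n,m\ge2$ and $S>0$, it is the only maximizer.
\end{corollary}

Corollary~\ref{co:uniform} covers singular laws, which lets us compare
different dimensions.

\begin{corollary}\label{co:dim}
For the flat spectrum and all $\rho$ and $\gamma$, the information
$\Psi(\rho,\gamma)$ is nondecreasing in $d$.
\end{corollary}

These three statements are proved in Appendix~\ref{app:concave}. The last one
shows that the approach to the Mar\v{c}enko--Pastur law as $d\to\infty$, found
in~\cite{NCV08}, is monotone at the level of mutual information.

We now turn to the MSE.

\begin{theorem}\label{th:uniform}
The inequality $\MSE_\infty(f)\ge\MSE_\infty(1)$ holds for every density $f$ in
each of the following cases:
\begin{itemize}
\item[(i)] $\gamma P\le(1+\sqrt5)/2$, with any $d$, $S$ and $\beta$;
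\item[(ii)] $\inf S>0$ and $\beta\le\beta_0$, with any $\gamma$, where
$\beta_0>0$ depends only on $d$ and $P/\inf S$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:uniform}.
\end{IEEEproof}

The conclusion can fail when the network is sparse and the SNR is high. Put
$\kappa_d=\frac12\sum_{k\ge2}k^{-d-1}$.

\begin{theorem}\label{th:hole}
Let $d\ge1$, $\beta>1$ and $0<\delta<1-\ee^{-\kappa_d/\beta^2}$. There is a
relatively open set $U\subset[0,1]^d$, symmetric about the center of the band
and meeting its boundary, with the following property. Suppose that
\[
 S=1\ \text{off }U,\qquad 1-\delta\le S\le1\ \text{on }U,\qquad P<1 .
\]
Let $\Ac\subset\Hc$ have measure $1/\beta$. Then, for all sufficiently large
$\gamma$,
\[
 \MSE_\infty(\beta1_\Ac)<\MSE_\infty(1).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:hole}.
\end{IEEEproof}

For $d=1$ the set $U$ contains both ends of the band, so any sufficiently
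narrow and shallow roll-off has this effect. The mechanism is as follows. For
a flat spectrum, all densities with $f\le\beta$ have the same error floor
$1-1/\beta$, but they distribute it differently over frequency. A hole spreads
the error evenly, whereas uniform sampling leaves less of it on $U$. Removing
power from $U$ therefore helps the deployment with the hole more.

The gain obtained in this way may be small. With spectra far from flat, it can
be arbitrarily large.

\begin{theorem}\label{th:gain}
Let $d=1$. For all $M>1$ and $\eta>0$, there exist a ratio $\beta$, a piecewise
constant spectrum $S$ with two nonzero levels, and a two-valued density $f$
with $\sup|f-1|\le\eta$, such that, for all sufficiently large $\gamma$,
\[
 \MSE_\infty(1)\ \ge\ M\cdot\MSE_\infty(f).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:gain}.
\end{IEEEproof}

In this construction the spectrum has one strong band and many weak ones, and
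the sampling rate is just below their total width. Under uniform sampling, the
few unresolved components lie almost entirely in the strong band. The better
density concentrates the shortage of samples in a small area, where the strong
band is still oversampled.

\begin{remark}\label{rem:flat}
For the flat spectrum, two weaker statements hold for all $\beta$ and $\gamma$.
First, $\gamma\,\partial_\gamma\Ic^{(n)}=1-\MSE^{(n)}$, so
Corollary~\ref{co:uniform} gives
\[
 \int_0^{\Gamma}\bigl(\MSE^{(n)}(f)-\MSE^{(n)}(1)\bigr)\frac{\dd\gamma}{\gamma}
 \ge0\qquad\text{for every }\Gamma>0 .
\]
Second, $(1-\phi(\rho,\gamma))/\rho$ is nonincreasing in $\rho$
by~\eqref{eq:mecke} below. Hence a uniform deployment on a subset never beats a
uniform deployment on $\Hc$, and the condition $P<1$ in Theorem~\ref{th:hole}
is necessary.
\end{remark}

\section{Deployment in presence of losses}\label{sec:losses}

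\subsection{Inaccessible areas and independent losses}

Suppose that $m$ sensors are deployed according to a law $\mu$ on a closed
accessible set $\Ac$. A packet sent from $x$ arrives independently with
probability $p_s(x)$, where $p_s$ is continuous. A lost packet corresponds to
$y_q=0$ in Theorem~\ref{th:concave}, and the law of $y_q$ is linear in $\mu$.
The information is therefore concave in $\mu$, so every local optimum is global.

Let $C'$ be the error covariance produced by $m-1$ such sensors, and put
\[
 \psi(x)=p_s(x)\,\EE\log\bigl(1+\gamma v(x)^*C'v(x)\bigr).
\]
The derivative of $\Ic^{(n)}$ at $\mu$ towards the point mass at $x$ is
$(m/N)(\psi(x)-\int\psi\dd\mu)$. Thus $\mu$ maximizes the information if and
only if it is carried by the maximizers of $\psi$ on $\Ac$. This is a version
of the Kiefer--Wolfowitz equivalence theorem~\cite{KW} for random designs of
finite size.

\subsection{Fading channel}

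Take $d=2$, a flat spectrum, and the delivery probability
$p_s(x)=\ee^{-\alpha|x|^2}$ derived in~\cite{NC}. Here $\beta$ refers to the
number of deployed sensors. By Propositions~\ref{pr:mix} and~\ref{pr:floor},
the error floor is $\int(1-p_sf/\beta)_+$. Let
\[
 r^2=\frac1\alpha\log\Bigl(1+\frac{\alpha}{\pi\beta}\Bigr),
\]
and assume that $r\le1/2$. Then the smallest floor is $1-\pi r^2$. It is
attained by $f=\beta/p_s$ on the disc $|x|\le r$ and $f=0$ outside. To see this,
integrate the inequality
\[
 \min(1,p_sf/\beta)\le\bigl(1-\ee^{-\alpha r^2}/p_s\bigr)_++\ee^{-\alpha r^2}f/\beta,
\]
which is an equality for that density.

\section{Conclusion}\label{sec:concl}

For stationary bandlimited Gaussian fields sampled at a fixed number of
i.i.d.\ points, an uneven density never increases the information. It cannot
reduce the asymptotic M\/SE at low SNR, nor in dense networks when the spectrum
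is bounded away from zero. In sparse networks at high SNR it can, and for
suitable spectra even a coverage hole is an advantage. Whether the learning
curve of the flat spectrum is convex at every SNR remains open.

\appendices

\section{Proof of Proposition~\ref{pr:mix}}\label{app:mix}

Put $\rho(x)=p_s(x)f(x)/\beta$. Changing $j$ sensors changes both metrics by
$O(j/N)$. The delivered samples can be coupled with a Poisson process of
intensity $N\rho(x)$ so that they differ in $o(N)$ points on average. Two such
processes can be coupled to differ in $N\|\rho-\rho'\|_1$ points on average. It
therefore suffices to treat a Poisson process for which $\rho$ is a nonnegative
trigonometric polynomial.

Let $\Sigma_1,\dots,\Sigma_p$ correspond to spectra $S_1,\dots,S_p$, extended by
zero outside the band. With $\ell_{p+1}=\ell_1$, the moment formula for Poisson
sums gives
\begin{equation}\label{eq:moments}
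 \frac1N\EE\tr(\Sigma_1T\cdots\Sigma_pT)=\sum_\omega N^{|\omega|-p-1}
 \sum_{\ell_1,\dots,\ell_p}\prod_{i}S_i(\ell_i/n)
 \prod_{b\in\omega}\hat\rho\Bigl(\sum_{i\in b}(\ell_i-\ell_{i+1})\Bigr).
\end{equation}
Here $\omega$ runs over the partitions of $\{1,\dots,p\}$, and $\hat\rho$
denotes the Fourier coefficients.

View the blocks of $\omega$ as the vertices of a directed graph. Edge $i$ goes
from the block of $i-1$ (cyclically) to the block of $i$ and has label $\ell_i$.
The arguments of $\hat\rho$ are the divergences at the vertices. Call a
labeling with zero divergence a \emph{flow}. The graph is connected and has no
bridge, and constant labelings are flows.

Fix divergences that sum to zero. The $p-|\omega|+1$ labels outside a spanning
tree are then free. Each other label is a fixed shift plus a nonzero combination
of the free ones, with coefficients $0,\pm1$. The normalized sum of
$\prod_iS_i(\ell_i/n)$ is thus a Riemann sum. It converges to the integral
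$\vol(\omega)$ of $\prod_iS_i(\xi_i)$ over real flows, with the measure that
gives the lattice of integer flows covolume one. This limit depends neither on
the divergences nor on the sides of the box. Summing over the divergences, we
find that~\eqref{eq:moments} tends to
\begin{equation}\label{eq:limmom}
 \sum_\omega\vol(\omega)\int_\Hc\rho(x)^{|\omega|}\dd x .
\end{equation}

Take $S_1=S$ or $S_1=S^2$, and $S_i=S$ for $i>1$. Then~\eqref{eq:moments} is the
$p$-th moment of the mean spectral measure of $\Sigma^{1/2}T\Sigma^{1/2}$,
unweighted or weighted by $\Sigma$, respectively. The limits are at most
$c^pp!$, so they determine a measure. By~\eqref{eq:limmom}, this measure is the
average over $x$ of the measures for the constant intensities $\rho(x)$.
Integrating $\log(1+\gamma t)$ and $(1+\gamma t)^{-1}$, respectively, proves
the proposition.

\section{Proof of Proposition~\ref{pr:floor}}\label{app:floor}

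Work in the Poisson model with $\rho>0$. The function $c(x)=v(x)^*Cv(x)$ is
stationary, takes values in $[0,1]$, and has mean $\phi_S^{(n)}$. Since
$\Sigma$ is a projection, $\tr\Sigma-\tr C=\gamma\tr TC$. The Sherman--Morrison
identity and the Mecke formula~\cite[Ch.~4]{LP} turn this into
\begin{equation}\label{eq:mecke}
 \frac{\tr\Sigma}N-\phi^{(n)}_S(\rho,\gamma)=
 \rho\,\EE\frac{\gamma c(0)}{1+\gamma c(0)} .
\end{equation}
Hence $\phi_S\ge(|B|-\rho)_+$. Let $b=\lim_{\gamma\to\infty}\phi_S$. We show
that $b>0$ implies $b=|B|-\rho$.

Let $Y$ be the average of $c$ over a cube of side $L/n$. An extra sensor lowers
$c$ pointwise and lowers $N\int c$ by at most one. Thus $|D_xY|\le L^{-d}$, and
stationarity gives $N\int\EE|D_xY|\dd x\le1$. By~\eqref{eq:poincare},
$\Var Y\le\rho L^{-d}$. For every $\gamma$, it follows that
\[
 \limsup_n\PP(Y<b/2)\le4\rho\,b^{-2}L^{-d}.
\]

The function $z\mapsto c(z/n)$ is entire, has exponential type at most $2\pi$
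in each variable, and is bounded by one on $\mathbb R^d$. The functions with
these properties and with average at least $b/2$ on $[0,L]^d$ form a compact
family under locally uniform convergence. None of them vanishes on a set of
positive measure. Hence the measure of the part of $[0,L]^d$ where the modulus
is at most $\epsilon$ tends to zero with $\epsilon$, uniformly over the family.
Using stationarity and then letting $L\to\infty$, we obtain
\[
 \lim_{\epsilon\to0}\ \sup_\gamma\ \limsup_n\PP\bigl(c(0)\le\epsilon\bigr)=0 .
\]
So the expectation in~\eqref{eq:mecke} tends to one as $n\to\infty$ and then
$\gamma\to\infty$, as required.

\section{Proof of Theorem~\ref{th:concave} and its corollaries}\label{app:concave}

For $m=1$ the map is linear, so let $m\ge2$. Let $\sigma=\mu_1-\mu_0$, and let
$F(t)$ be the expected log-determinant under $\mu_0+t\sigma$. Put
$X=I+\sum_{q\le m-2}y_qy_q^*$. By symmetry and multilinearity,
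\[
 F''(t)=m(m-1)\,\EE\iint\log\det(X+yy^*+zz^*)\dd\sigma(y)\dd\sigma(z).
\]
Define $u_y=X^{-1/2}y/\sqrt{1+y^*X^{-1}y}$, whose norm is bounded away from
one. The matrix determinant lemma gives
\begin{equation}\label{eq:twopoint}
 \det(X+yy^*+zz^*)=\det X\,(1+y^*X^{-1}y)(1+z^*X^{-1}z)\bigl(1-|u_y^*u_z|^2\bigr).
\end{equation}
Since $\sigma$ has total mass zero, only the last factor contributes to $F''$.
Expanding its logarithm, we get
\begin{equation}\label{eq:squares}
 F''(t)=-m(m-1)\sum_{k\ge1}\frac1k\,
 \EE\Bigl\|\int(u_yu_y^*)^{\otimes k}\dd\sigma(y)\Bigr\|_F^2\ \le\ 0,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm. This proves the theorem.

For Corollary~\ref{co:uniform}, take $y=\sqrt\gamma\,\Sigma^{1/2}v(x)$. A
translation of $x$ multiplies $y$ by a diagonal unitary matrix, so it preserves
the information. By concavity, averaging a law over the translations of a finite
grid does not decrease the information. As the grid is refined, these averages
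converge weakly to the uniform law, and $\Ic^{(n)}$ is weakly continuous.

If $n\ge2$ and $S>0$, the continuous map $x\mapsto u_yu_y^*$ is injective. By
the Stone--Weierstrass theorem, \eqref{eq:squares} then vanishes only for
$\sigma=0$. The information is thus strictly concave, and the maximizer is unique.

For Corollary~\ref{co:dim}, consider in dimension $d+1$ the law of
$(x_1,\dots,x_d,nx_d)$, where $(x_1,\dots,x_d)$ is uniform. The integer
$\ell_d+n\ell_{d+1}$ runs once through $0,\dots,n^2-1$. This law therefore
yields the $d$-dimensional uniform model on the box
$n\times\dots\times n\times n^2$. Apply Corollary~\ref{co:uniform} and then
Proposition~\ref{pr:mix}.

\section{Proof of Theorem~\ref{th:uniform}}\label{app:uniform}

In the Poisson model, put $Z=\gamma C$ and
\[
 k_{xy}=v(x)^*Zv(y),\qquad g_x=k_{xx},\qquad
 r_{xy}=\frac{k_{xy}}{\sqrt{(1+g_x)(1+g_y)}} .
\]
An extra sensor at $x$ lowers $g_z$ by $(1+g_z)|r_{zx}|^2$. Two sensors at $x$
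and $y$ lower it by
\[
 (1+g_z)\,\frac{|r_{zx}|^2+|r_{zy}|^2-2\,\mathrm{Re}(r_{zx}r_{xy}r_{yz})}{1-|r_{xy}|^2}.
\]
Hence~\eqref{eq:deriv} gives
$\gamma\,\partial_\rho^2\phi_S^{(n)}=2N^2\,\EE(X_+-X_-)$, where
\[
 X_+=\iiint(1+g_z)\frac{r_{zx}r_{xy}r_{yz}}{1-|r_{xy}|^2},\qquad
 X_-=\iiint(1+g_z)\frac{|r_{zx}|^2|r_{xy}|^2}{1-|r_{xy}|^2}.
\]
Let $R$ be the integral operator with kernel $r$, and let $R_j(x)$ be the
diagonal of the kernel of $R^j$. Each kernel $r_{xy}|r_{xy}|^{2j}$ is positive
semidefinite by the Schur product theorem, so
\begin{equation}\label{eq:Xplus}
 X_+\ge\int(1+g_x)R_3(x)\dd x .
\end{equation}

\subsection{Low SNR}

Let $\tau=(1+\sqrt5)/2$. By continuity in $\gamma$, we may assume that
$\gamma P<\tau$. Then $0<g_x\le\tau$ for large $n$. The Cauchy--Schwarz
inequality gives $R_2^2\le R_1R_3$, and $R_1(x)=g_x/(1+g_x)$. Also
$|r_{xy}|^2\le R_1(x)\,\tau/(1+\tau)$. Therefore
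\[
 X_+\ge\int\frac{(1+g_x)^2}{g_x}R_2(x)^2\dd x,\qquad
 X_-\le\int\frac{(1+\tau)^2(1+g_x)}{1+g_x+\tau}R_2(x)^2\dd x .
\]
Since $(1+g)(1+g+\tau)-g(1+\tau)^2=(g-\tau)^2\ge0$, we have $X_+\ge X_-$. The
learning curve is thus convex, and (i) follows from~\eqref{eq:mix}.

\subsection{A negative moment}

Let $\mu_\rho$ be the limiting spectral distribution of $T$. We claim that
\begin{equation}\label{eq:negmom}
 \int t^{-4}\dd\mu_\rho(t)\le(c_0/\rho)^4\qquad\text{for }\rho\ge\rho_0 .
\end{equation}
All constants in this subsection depend only on $d$. As in~\cite{Kov}, we
combine local expansions with a Remez inequality.

Rescale the torus to side $n$. A field $F$ with coefficient vector $a$ then has
$\|F\|_2=\|a\|$ and $\|\partial^\alpha F\|_2\le(2\pi)^{|\alpha|}\|a\|$. Let the
integer $L$ divide $n$, and tile the torus by cubes $Q$ of side $L$. Let $F_Q$
be the Taylor polynomial of $F$ of degree less than $k=\nu L$ at the center of
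$Q$, where the integer $\nu$ is chosen below. Taylor's formula and the Sobolev
embedding on unit cubes give
\begin{equation}\label{eq:taylor}
 \Delta:=\Bigl(\sum_Q\sup_Q|F-F_Q|^2\Bigr)^{1/2}
 \le c\,\frac{(2\pi dL)^k}{k!}\|a\|\le c\,(2\pi\ee d/\nu)^{\nu L}\|a\| .
\end{equation}

Call $Q$ \emph{good} if every set $\{z\in Q:|h(z)|\ge t\}$ of measure at least
$|Q|/2$ contains a sensor, where $h$ ranges over the polynomials of degree less
than $k$. These sets have VC dimension at most $(2k)^d$. By the $\epsilon$-net
theorem~\cite{BEHW}, $j\ge c'(2k)^d$ independent uniform points meet all of them
with probability at least $1-\ee^{-cj}$. Hence, if $\rho\ge c''\nu^d$, a cube is
bad with probability at most $2\ee^{-c_1\rho L^d}$.

The Brudnyi--Ganzburg inequality~\cite{BG} states that
$\sup_Q|h|\le(4d|Q|/|E|)^{\deg h}\sup_E|h|$ for real polynomials $h$ and
measurable $E\subset Q$. Apply it to $|F_Q|^2$ on the set where this polynomial
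is at most its median. On a good cube it gives
\[
 \sup_Q|F_Q|\le(8d)^k\max_{x_q\in Q}|F_Q(x_q)| .
\]
On each bad cube, impose $F_Q=0$. This amounts to at most $k^d$ linear
conditions on $a$. In the resulting subspace,
\[
 \|a\|\le L^{d/2}(8d)^k\bigl((a^*Ta)^{1/2}+2\Delta\bigr).
\]
By~\eqref{eq:taylor}, we can choose $\nu$ so that the term with $\Delta$ is at
most $\|a\|/2$ for all $L\ge1$. Then $a^*Ta\ge\ee^{-c_2L}\|a\|^2$ in the
subspace. Counting its codimension gives
\[
 \mu_\rho\bigl([0,\ee^{-c_2L})\bigr)\le2\nu^d\ee^{-c_1\rho L^d}.
\]
The integral in~\eqref{eq:negmom} is therefore finite at some $\rho_0$.

For $\rho\ge j\rho_0$, the matrix $T/j$ dominates an average of $j$ independent
sampling matrices with parameter $\rho_0$. The function
$T\mapsto\tr(\epsilon I+T)^{-4}$ is convex and decreasing. Taking
$j=\lfloor\rho/\rho_0\rfloor$, and letting $n\to\infty$ and then
$\epsilon\to0$, proves~\eqref{eq:negmom}.

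\subsection{Dense networks}

By (i), we may assume that $\gamma P\ge1$. Put $\sigma=\inf S/P$ and
$\epsilon=1/(\gamma\sup S)$. Then
\begin{equation}\label{eq:sandwich}
 (\sigma^{-1}I+T)^{-1}\preceq Z\preceq(\epsilon I+T)^{-1}.
\end{equation}
Jensen's inequality and~\eqref{eq:negmom} give
\begin{equation}\label{eq:twosided}
 \gamma\phi_S(\rho,\gamma)\ge\frac1{\sigma^{-1}+\rho}\quad(\rho\ge0),\qquad
 \gamma\phi_S(\rho,\gamma)\le\frac{c_0}\rho\quad(\rho\ge\rho_0).
\end{equation}

The integrand of $X_-$ is at most $|k_{zx}|^2|k_{xy}|^2$, so
\[
 N^2X_-\le\int(v^*Z^2v)^2\le\frac1N\tr Z^4 .
\]
The operator $R$ has rank at most $N$, so~\eqref{eq:Xplus} gives
$N^2X_+\ge(\tr R)^3$. By~\eqref{eq:sandwich} and~\eqref{eq:mecke},
\[
 \EE\tr R\ge\bigl(1-\phi^{(n)}(\rho,\sigma)\bigr)/\rho .
\]
Fix $t>\max(\rho_0,2c_0/\sigma)$, so that $\phi(t,\sigma)<1/2$. By monotonicity
in $\rho$, uniformly for $\rho\in[t,2t]$,
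\[
 N^2\,\EE(X_+-X_-)\ge(4t)^{-3}-(c_0/t)^4-o(1).
\]
Thus the learning curve is convex on $[\rho_1,\infty)$, where $\rho_1\ge\rho_0$
depends only on $d$ and $\sigma$.

Let $\bar\rho=1/\beta\ge2\rho_1$, and take a line that supports this convex part
at $\bar\rho$. Its slope is at least $-2\phi_S(\bar\rho/2,\gamma)/\bar\rho$.
By~\eqref{eq:twosided}, the line is at most $5c_0/(\gamma\bar\rho)$ on
$[0,\rho_1]$. If also $\bar\rho\ge5c_0(\sigma^{-1}+\rho_1)$, it lies below the
whole learning curve. Inserting this bound into~\eqref{eq:mix} proves (ii).

\section{Proof of Theorem~\ref{th:hole}}\label{app:hole}

Put $\rho=1/\beta$ and choose $\theta$ with
\[
 (1-\rho)\ee^{-\kappa_d\rho^2}<\theta<(1-\rho)(1-\delta).
\]
We first study the flat spectrum in the Poisson model and find harmonics whose
error is below $\theta$.

\subsection{Curvature of the information}

At intensity $Nt$, let
\[
 u_x=\frac{\sqrt\gamma\,G^{1/2}v(x)}{\sqrt{1+\gamma v(x)^*Gv(x)}},\qquad
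 A_k=\int(u_xu_x^*)^{\otimes k}\dd x .
\]
By~\eqref{eq:deriv} and~\eqref{eq:twopoint},
\[
 q(t):=-\partial_t\phi^{(n)}=\EE\tr A_1G\in[0,1],\qquad
 -\partial_t^2\Psi^{(n)}=N\sum_{k\ge1}\frac1k\,\EE\|A_k\|_F^2 .
\]
Since $\EE\tr G^2\le N\phi^{(n)}$, the Cauchy--Schwarz inequality gives
$N\EE\|A_1\|_F^2\ge q^2/\phi^{(n)}$.

For $k\ge2$ we argue as in Welch's bound~\cite{Welch}. Up to a common scalar,
the entries of $u_x^{\otimes k}$ are trigonometric polynomials on a common set
of at most $k^dN$ frequencies. So $A_k$ has rank at most $k^dN$. Moreover
$\EE\tr A_k=\EE\int\|u_x\|^{2k}\ge q^k$. Hence
$N\EE\|A_k\|_F^2\ge q^{2k}k^{-d}$, and
\begin{equation}\label{eq:curv}
 -\partial_t^2\Psi^{(n)}\ge\frac{q^2}{\phi^{(n)}}+\sum_{k\ge2}\frac{q^{2k}}{k^{d+1}} .
\end{equation}

Let $n\to\infty$ and then $\gamma\to\infty$. By Proposition~\ref{pr:floor},
$\int_0^\rho(1-q)\dd t\to0$. On $[0,\rho]$, therefore, $q\to1$ in measure and
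$\phi^{(n)}\to1-t$ uniformly. Define
\[
 \Lambda(\gamma)=1-\phi(\rho,\gamma)+
 \liminf_n\int_0^\rho t\,\bigl(-\partial_t^2\Psi^{(n)}\bigr)\dd t .
\]
By~\eqref{eq:curv},
\[
 \liminf_{\gamma\to\infty}\Lambda(\gamma)\ge
 \rho+\int_0^\rho\frac{t\dd t}{1-t}+\kappa_d\rho^2=-\log(1-\rho)+\kappa_d\rho^2 .
\]
Fix $\gamma_0$ with $\Lambda(\gamma_0)>-\log\theta$. In the next two
subsections, $\gamma=\gamma_0$ and the intensity is $N\rho$.

\subsection{Removing the edge of the band}

Let $\Ec=\{\ell:\ell^{(1)}\ge(1-\eta)n\}$, where $\ell^{(1)}$ is the first
coordinate, and let $\rho'=\rho/(1-\eta)$. A set used as a subscript denotes a
principal submatrix. Jacobi's identity reads
\[
 \det G_\Ec=\det(I+\gamma T)_{\Ec^c}\,/\det(I+\gamma T).
\]
Proposition~\ref{pr:mix}, applied to the smaller box $\Ec^c$, gives
\begin{equation}\label{eq:slab}
 -\lim_n\frac1N\EE\log\det G_\Ec=
 \Psi(\rho,\gamma)-(1-\eta)\Psi\bigl(\rho',(1-\eta)\gamma\bigr).
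\end{equation}
By concavity in the intensity,
\[
 \Psi^{(n)}(\rho,\gamma)-(1-\eta)\Psi^{(n)}(\rho',\gamma)\ge
 \eta\,(1-\rho\,\partial_\rho)\Psi^{(n)}(\rho,\gamma)=
 \eta\int_0^\rho t\,\bigl(-\partial_t^2\Psi^{(n)}\bigr)\dd t .
\]
The function $\gamma\,\partial_\gamma\Psi=1-\phi$ increases in both arguments, so
\[
 \Psi(\rho',\gamma)-\Psi\bigl(\rho',(1-\eta)\gamma\bigr)\ge
 \eta\bigl[1-\phi\bigl(\rho,(1-\eta)\gamma\bigr)\bigr].
\]
Inserting these two bounds into~\eqref{eq:slab}, we obtain
\begin{equation}\label{eq:geomean}
 \limsup_{\eta\to0}\ \lim_n\frac1{|\Ec|}\EE\log\det G_\Ec\le-\Lambda(\gamma_0)<\log\theta .
\end{equation}

\subsection{From the determinant to the diagonal}

By translation invariance, $W=\EE G$ is diagonal. By Jensen's inequality, its
entries are at least $1/(1+\gamma\rho)$. Expanding the entries of $T^p$ as
in~\eqref{eq:moments} gives
\begin{gather}
 \EE(T^p)_{\ell\ell}\le\sum_\omega\rho^{|\omega|},\label{eq:e1}\\
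 \bigl|\EE(T^p)_{\ell\ell}-\EE(T^p)_{\ell'\ell'}\bigr|\le c_p|\ell-\ell'|/n,\label{eq:e2}\\
 \Var(T^p)_{\ell\ell'}\le c_p/N .\label{eq:e3}
\end{gather}

For~\eqref{eq:e1}, choose a spanning tree that avoids the edge with the fixed
label. There are then at most $N^{p-|\omega|}$ flows, each with weight
$\rho^{|\omega|}N^{|\omega|-p}$.

For~\eqref{eq:e2}, add $\ell'-\ell$ to all labels. A label that equals the fixed
one on every flow stays in the box. Any other label depends, with coefficient
$\pm1$, on a remaining free label. It leaves the box for at most
$O(N^{p-|\omega|}|\ell-\ell'|/n)$ flows.

For~\eqref{eq:e3}, expand $\EE[(T^p)_{\ell\ell'}(T^p)_{\ell'\ell}]$. The
partitions with no block meeting both factors give $|\EE(T^p)_{\ell\ell'}|^2$.
For each other partition, some spanning tree avoids both fixed edges. This
leaves at most $N^{2p-|\omega|-1}$ flows, each with weight
$\rho^{|\omega|}N^{|\omega|-2p}$.

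The right side of~\eqref{eq:e1} is a Poisson moment, so
$\EE(\ee^T)_{\ell\ell}\le\ee^{\rho(\ee-1)}\le\ee^2$. For each $\epsilon>0$,
there is a polynomial $h$ with $|(1+\gamma t)^{-1}-h(t)|\le\epsilon\,\ee^{t/2}$
for all $t\ge0$~\cite{Stone}. Every column of $G-h(T)$ then has mean square norm
at most $\ee^2\epsilon^2$. From~\eqref{eq:e2} and~\eqref{eq:e3}, we get
\begin{align}
 |W_{\ell\ell}-W_{\ell'\ell'}|&\le2\ee\epsilon+c_h|\ell-\ell'|/n,\label{eq:equi}\\
 |\Ec|^{-1}\,\EE\|G_\Ec-W_\Ec\|_F^2&\le2\ee^2\epsilon^2+c_h|\Ec|/N .\label{eq:offdiag}
\end{align}
By~\eqref{eq:equi} and the Arzel\`a--Ascoli theorem, there is a continuous $w>0$
on $[0,1]^d$ with $\max_\ell|W_{\ell\ell}-w(\ell/n)|\to0$ along a subsequence.
Reversing the order of the harmonics conjugates $G$, so $w$ is symmetric about
the center.

Concavity of $\log\det$ and the inequality $(G_\Ec)^{-1}\preceq(I+\gamma T)_\Ec$
give
\[
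 \log\det W_\Ec-\log\det G_\Ec\le\tr\bigl[(G_\Ec)^{-1}(W_\Ec-G_\Ec)\bigr]
 \le\|(I+\gamma T)_\Ec\|_F\,\|W_\Ec-G_\Ec\|_F .
\]
By~\eqref{eq:e1}, $\EE\|(I+\gamma T)_\Ec\|_F^2=O(|\Ec|)$. By~\eqref{eq:offdiag},
the expectation of the right side, divided by $|\Ec|$, tends to zero as
$n\to\infty$ and then $\eta\to0$. So~\eqref{eq:geomean} shows that the average
of $\log w$ over the face $\xi^{(1)}=1$ is less than $\log\theta$. The set
$U=\{w<\theta\}$ is therefore relatively open and symmetric, and it meets the
boundary.

\subsection{Comparison of the two deployments}

Let $S$ be as in the theorem and let $\gamma\ge\gamma_0$. Since $G$ decreases
with $\gamma$, inequality~\eqref{eq:perturb} along the subsequence gives
\[
 \MSE_\infty(1)\ge1-\rho-\theta\int\Bigl(\frac1S-1\Bigr)
 \ge1-\rho-\frac{\theta}{1-\delta}(1-P).
\]
The last expression does not depend on $\gamma$ and is strictly larger than
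$(1-\rho)P$. On the other hand, \eqref{eq:mix} gives
\[
 \MSE_\infty(\beta1_\Ac)=(1-\rho)P+\rho\,\phi_S(1,\gamma),
\]
and $\phi_S(1,\gamma)\le\phi(1,\gamma)\to0$ by Proposition~\ref{pr:floor}. This
proves the theorem.

\section{Proof of Theorem~\ref{th:gain}}\label{app:gain}

Here we allow spectra on $[0,H]$, for an integer $H$, while still normalizing by
$n$. Replacing $n$ by $Hn$ recovers the model of Section~\ref{sec:model}. This
only rescales $\rho$, $\gamma$ and the MSE, so the earlier results apply. We fix
$\rho=1.1$, which lies in $(1,\pi/\ee)$, and assume that $\eta<0.1$.

\subsection{Rare gaps amplify the noise}

We first show that, for the flat spectrum on $[0,1]$,
\begin{equation}\label{eq:heavy}
 \ee^{2k}\phi(\rho,\ee^{2k})\to\infty\qquad\text{as }k\to\infty .
\end{equation}
Let $k$ divide $n$, and consider the field
\[
 F(x)=v(x)^*b=\Bigl(\frac kn\sum_{0\le j<n/k}\ee^{2\pi\ii jx}\Bigr)^k .
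\]
Then $F(0)=1$ and $\|b\|^2\le k$. The Cauchy--Schwarz inequality gives
\[
 v(0)^*Gv(0)\ge\Bigl(k+\gamma\sum_q|F(x_q)|^2\Bigr)^{-1}.
\]
With probability $\exp(-2k\rho\ee/\pi)$, no sensor has $|nx_q|\le\ee k/\pi$.
Given this event, the mean of $\sum_q|F(x_q)|^2$ has a limit that is at most
\[
 2\rho\int_{\ee k/\pi}^\infty\Bigl(\frac k{\pi z}\Bigr)^{2k}\dd z\le2\ee^{-2k}.
\]
Jensen's inequality yields $\phi(\rho,\ee^{2k})\ge\exp(-2k\rho\ee/\pi)/(k+2)$.
Since $\rho\ee<\pi$, this proves~\eqref{eq:heavy}.

\subsection{Choice of the parameters}

By Proposition~\ref{pr:floor}, we can choose $\lambda\in(0,1)$ with
\begin{equation}\label{eq:lambda}
 \phi(\rho-\eta,\lambda^{-1/2})+2\sqrt\lambda\le\frac\eta{4M}.
\end{equation}
By~\eqref{eq:heavy} and the same proposition, we can then choose $\theta>0$ so
that
\begin{equation}\label{eq:theta}
 \epsilon:=\tfrac12\phi(\rho,1/\theta)\le\eta,\qquad\theta\le\lambda\epsilon/2 .
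\end{equation}
Put $W=\rho-1+\epsilon<1$ and $\gamma_0=2/(\epsilon\theta)$. For a large integer
$J$, let
\[
 B_J=\bigcup_{j=1}^J\,[J^j,\,J^j+W/J],\qquad B=[0,1]\cup B_J,\qquad
 S=1_{[0,1]}+\lambda1_{B_J}.
\]
Thus $|B|=\rho+\epsilon$. Let $G$ be the error covariance for the spectrum $1_B$
at intensity $n\rho$ and $\gamma=\gamma_0$. We claim that, for large $J$,
\begin{equation}\label{eq:weak}
 e_J:=\lim_n\frac1n\sum_{\ell/n\in B_J}\EE G_{\ell\ell}<\theta .
\end{equation}

\subsection{A comparison model}

Write $T=\Phi^*\Phi$, where $\Phi$ has one row per sensor. Let $\Phi_1$ and
$\Phi_2$ consist of the columns for $[0,1]$ and for $B_J$. In the comparison
model, $\Phi_2$ is replaced by $\lfloor Wn\rfloor$ columns whose entries have
modulus $n^{-1/2}$ and independent uniform phases. Put $K_i=\Phi_i\Phi_i^*$. The
spectral distribution of $K_1$ converges in probability, by
Proposition~\ref{pr:mix} and~\eqref{eq:poincare}.

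The Mar\v{c}enko--Pastur theorem with an independent additive term~\cite{SB}
states that $n^{-1}\tr(K_1+K_2+\gamma_0^{-1}I)^{-1}$ converges to a number $y>0$
satisfying
\[
 y=\lim_n\frac1n\tr(K_1+\sigma I)^{-1},\qquad
 \sigma=\frac1{\gamma_0}+e_\infty,\qquad e_\infty=\frac W{1+y}.
\]
The error on a column $z$ of $\Phi_2$ is
\[
 \bigl[1+z^*(K_1+K_2-zz^*+\gamma_0^{-1}I)^{-1}z\bigr]^{-1}.
\]
By concentration of the quadratic form, it tends to $1/(1+y)$. Hence $e_\infty$
is the counterpart of $e_J$ in this model.

The matrices $K_1$ and $\Phi_1^*\Phi_1$ have the same nonzero eigenvalues, so
$\sigma y=\rho-1+\phi(\rho,1/\sigma)$. By the definition of $\sigma$, also
$\sigma y=y/\gamma_0+W-e_\infty$. Therefore
\[
 \phi(\rho,1/\sigma)=\epsilon+y/\gamma_0-e_\infty .
\]
If $e_\infty\ge\theta$, then $\sigma\ge\theta$ and $y\le1/\theta$. The left side
would be at least $2\epsilon$ and the right side at most $3\epsilon/2$. So
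$e_\infty<\theta$.

\subsection{Return to a fixed spectrum}

To prove~\eqref{eq:weak}, we show that $e_J\to e_\infty$. Each of these numbers
is the integral of $(1+\gamma_0t)^{-1}$ against a measure whose $p$-th moment is
$\lim_nn^{-1}\sum_\ell\EE(T^p)_{\ell\ell}$, with the sum over the columns of
$\Phi_2$. By~\eqref{eq:limmom}, these moments are at most $c^pp!$ uniformly in
$J$. It therefore suffices to prove that each moment converges.

Fix a partition $\omega$, and put $D=p-|\omega|+1$. Call an edge \emph{strong}
if it is assigned to $[0,1]$ and \emph{weak} otherwise; edge $1$ is weak. Group
the weak edges into classes according to their interval in $B_J$ or, in the
comparison model, their column. Fix such a pattern, with $r$ classes. Let $D_0$
be the dimension of the space of flows supported on the strong edges. Let $v_0$
be the volume of those flows with values in $[0,1]$.

A class is \emph{balanced} if it has equally many incoming and outgoing edges at
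every vertex. For $J>4p$, the growth of the powers $J^j$ forces all classes to
be balanced. In the comparison model, the average over the phases imposes the
same condition. The indicator of a balanced class is a flow, so $D_0+r\le D$.

In the comparison model, apart from the factor $\rho^{|\omega|}$, the pattern
contributes $n^{-D}(Wn)^r\,n^{D_0}(v_0+o(1))$. The limit is $W^rv_0$ if
$D_0+r=D$, and zero otherwise.

For $B_J$, there are $(1+o(1))J^r$ ways to assign distinct intervals to the
classes. Subtracting multiples of the class indicators moves all weak labels to
$[0,W/J]$ and preserves volume. Each assignment thus has volume $O(J^{D_0-D})$,
and the pattern vanishes in the limit unless $D_0+r=D$. In that case, every flow
is uniquely a combination of class indicators plus a flow on the strong edges,
and integer flows have integer components. The volume is then $(W/J)^rv_0$, and
the limit is again $W^rv_0$. This proves~\eqref{eq:weak}, and we fix such a $J$.

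\subsection{Comparison of the two deployments}

For $\gamma\ge\gamma_0$, inequalities~\eqref{eq:perturb}, \eqref{eq:weak}
and~\eqref{eq:theta} give
\[
 \MSE_\infty(1)=\phi_S(\rho,\gamma)\ge|B|-\rho-\theta/\lambda\ge\epsilon/2 .
\]

At intensity $n(\rho-\eta)$, estimate the weak coefficients by zero. Estimate
the strong ones with the filter $\Phi_1^*(K_1+\sqrt\lambda\,I)^{-1}$, whose
squared norm is at most $1/(4\sqrt\lambda)$. The weak bands and the noise add
power $\lambda W+1/\gamma$ to each sample. For $\gamma\ge1/\lambda$, we obtain
from~\eqref{eq:lambda} that
\[
 \phi_S(\rho-\eta,\gamma)\le\phi(\rho-\eta,\lambda^{-1/2})+
 \frac{\rho(\lambda W+1/\gamma)}{4\sqrt\lambda}+\lambda W\le\frac\eta{4M}.
\]

Let $f=1-\eta/\rho$ on an interval of length $\epsilon/(\epsilon+\eta)$, and
$f=1+\epsilon/\rho$ elsewhere. This is a density with $\sup|f-1|\le\eta$.
By~\eqref{eq:mix},
\[
 \MSE_\infty(f)\le\phi_S(|B|,\gamma)+\frac\epsilon{4M}.
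\]
Since $S\le1_B$, the first term tends to zero by Proposition~\ref{pr:floor}.
Hence $\MSE_\infty(f)\le\epsilon/(2M)$ for all large $\gamma$, which proves the
theorem.

\end{document}
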